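# How Fast the SQP Merit Function Can Reach Zero for Smooth Convex Programs with Weak Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the objective of a convex program has an $L$-Lipschitz gradient and weak sharp minima of modulus $\alpha$. We ask how many evaluations of the objective are needed to bring the merit function of sequential quadratic programming (SQP) to zero, starting within distance $R$ of the solution set. The constraints and parameters are known, and the number of variables is unrestricted. Let $K=LR/\alpha$ be large, and let $s$ bound the sum of the number of non-bound constraints and the dimension of the solution set. Under the Abadie constraint qualification, the worst-case number of evaluations is, up to absolute constants,
$$\min\{K^{1/2},\ (s+1)^{1/5}K^{2/5}\}.$$
The lower bound also holds for randomized methods. With bound constraints only, the order is $K^{2/5}$ for solution sets of any dimension. One further constraint raises it to $K^{1/2}$ if either the constraint qualification or the restriction on the solution set is dropped.

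**Mathematics Subject Classification:** 90C25, 90C55, 90C60

**Keywords:** SQP subproblem; Weak sharp minima; Error bound; Finite convergence; Lower bound

## 1 Introduction

Let $(CP)$ be the problem
$$\min\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\},$$
with convex, continuously differentiable functions $c_i$. Its optimal value is $f^*$ and its solution set is $S^*$. At a point $x\in S$, the SQP method solves the subproblem
$$\phi(x,B(x))=\max_{y\in S(x)}\Big\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\Big\},$$
where
$$S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}\supseteq S.$$
The value $\phi$ is the merit function. The following assumptions are in force throughout.

**(A1)** Every optimal solution is a Kuhn–Tucker point.

**(A2)** $B(x)$ is symmetric positive definite and $\|B(x)\|\le\lambda_{\max}$.

**(A3)** $f$ is convex on $\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz.

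**(WS)** $S^*\neq\emptyset$, and $f(x)-f^*\ge\alpha\operatorname{dist}(x,S^*)$ on $S$ for a constant $\alpha>0$.

For convex problems satisfying (WS), the paper [1] bounds $\operatorname{dist}(x,S^*)$ locally by a combination of $\phi^{1/2}$ and $\phi$. It concludes that a feasible sequence approaches $S^*$ whenever $\phi$ tends to zero along it.

Our purpose is to find how far this conclusion can be improved. We first strengthen the error bound, in its exponent and in its norm. The stronger bound yields a feasible sequence along which $\phi$ reaches zero in a number of steps independent of $n$. We then show that no method, whatever its matrices $B(x)$, does better in order.

Call a constraint a *bound* if it has the form $\pm x_j\le b$, and *general* otherwise. Let $q$ be the number of general constraints. For a starting point $x_0\in S$ with $\operatorname{dist}(x_0,S^*)\le R$, put
$$K=LR/\alpha,\qquad \Gamma(K,s)=\min\{K^{1/2},(s+1)^{1/5}K^{2/5}\}.$$
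For large $K$ and unrestricted $n$, we obtain the following worst-case numbers of evaluations of $f$. Here (CQ) is the Abadie constraint qualification on $S^*$.

| General constraints | Solution set | Order |
|---|---|---|
| none | arbitrary | $K^{2/5}$ |
| $q$, with (CQ) | $q+\dim S^*\le s$ | $\Gamma(K,s)$ |
| at most $s$, all affine | one point | $\Gamma(K,s)$, within a factor $(\ln K)^{1/5}$ |
| one, with (CQ) | arbitrary | $K^{1/2}$ |
| one, with (A1) only | one point | $K^{1/2}$ |

Finite convergence under (WS) was studied by Burke and Ferris [2], and Marcotte and Zhu [3] related weak sharpness to linear error bounds for gap functions. Nutini, Schmidt and Hare [4] bounded the time needed to identify active constraints in strongly convex problems. Roulet and d'Aspremont [5] analyzed restarted accelerated methods, for smooth objectives with growth of order at least two. The same restart argument gives $O(K^{1/2})$ under (WS), and we claim no novelty for that upper bound.

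For smooth minimization over an $\ell_1$ ball, Ouyang [6] obtained the rate $k^{-3}$ for quadratics. Martínez-Rubio, Bullins, Guzmán and Molina [7] and Loginov et al. [8] obtained it for general convex objectives, up to logarithmic factors. Our upper bound uses this phenomenon, in a form proved below, together with an accelerated level step in the manner of Lan [9]. Our lower bound adapts the local smoothing of Guzmán and Nemirovski [10], and its treatment of randomization is related to the string guessing of Braun, Guzmán and Pokutta [11].

The results in [5–11] concern approximate solutions. We know of no published result giving the exponent $2/5$ for finite convergence under (WS), or the dependence on the number of constraints.

Section 2 fixes notation and the model of computation. Section 3 proves the error bound, and Section 4 applies it to convergence. Section 5 contains the lower bounds.

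## 2 Definitions and Symbols

The norm $\|\cdot\|$, the distance $\operatorname{dist}$ and the projection $P(x|A)$ are Euclidean. The distance in the norm $\|\cdot\|_1$ is $\operatorname{dist}_1$. We put $t_+=\max\{t,0\}$. Constants hidden in $O(\cdot)$ are absolute.

The tangent cone of a closed convex set $A$ at $z\in A$ is $T_A(z)$, the closure of the cone generated by $A-z$. If $z$ is a nearest point of $A$ to $x$ in some norm, then by convexity $0$ is a nearest point of $T_A(z)$ to $x-z$ in that norm. The Abadie condition is

**(CQ)** $T_S(z)=\{d\mid\langle\nabla c_i(z),d\rangle\le0\text{ whenever }c_i(z)=0\}$ for all $z\in S^*$.

It implies (A1). It holds if some feasible point satisfies all non-affine constraints strictly.

A *method* is given the constraints, $x_0$ and the parameters $L,R,\alpha,s$. It generates points $x_1,x_2,\dots$, choosing $x_{k+1}$, possibly at random, from evaluations of $f$ at $x_0,\dots,x_k$. Trial points of a line search are included in the sequence. Only evaluations are counted, and we make no claim about arithmetic cost.

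In the upper bounds, the method is deterministic, all points are feasible, and an evaluation returns $f$ and $\nabla f$. In the lower bounds, the points may be infeasible, and an evaluation at $x$ may return anything determined by the germ of $f$ at $x$. The lower bounds therefore cover SQP methods with quasi-Newton matrices, or with exact Hessians where these exist.

## 3 Error Bound

A routine argument removes the square root from the bound in [1].

**Theorem 3.1.** For every $x\in S$,
$$\phi(x,B(x))\ge\tfrac12\min\{f(x)-f^*,\ \alpha^2/\lambda_{\max}\}.$$

*Proof.* Since $\phi\ge0$, we may assume $\delta=f(x)-f^*>0$. Let $p=P(x|S^*)$. Then $\langle\nabla f(x),x-p\rangle\ge\delta$ and $\|x-p\|\le\delta/\alpha$. For $0\le t\le1$ the point $x+t(p-x)$ lies in $S(x)$, so
$$\phi(x,B(x))\ge t\delta-\frac{t^2\lambda_{\max}\delta^2}{2\alpha^2}.$$
Take $t=\min\{1,\alpha^2/(\lambda_{\max}\delta)\}$. ∎

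To change the norm we need a known consequence of (WS); see [2].

**Lemma 3.1.** For $z\in S^*$ and $d\in T_S(z)$,
$$\langle\nabla f(z),d\rangle\ge\alpha\operatorname{dist}(d,T_{S^*}(z)).$$

*Proof.* Let $z+t_kd_k\in S$ with $t_k\downarrow0$ and $d_k\to d$. As $S^*\subseteq z+T_{S^*}(z)$, condition (WS) gives
$$f(z+t_kd_k)-f(z)\ge\alpha t_k\operatorname{dist}(d_k,T_{S^*}(z)).$$
Divide by $t_k$ and pass to the limit. ∎

**Lemma 3.2.** Suppose (CQ) holds, and let $J$ be the set of coordinates that are not constant on $S^*$. Then $|J|\le q+\dim S^*$. If $q=0$, then $S^*$ is a product of intervals.

*Proof.* Take $\bar z$ in the relative interior of $S^*$. No bound on a coordinate in $J$ is active at $\bar z$. Let $E$ be the space of vectors supported in $J$ and orthogonal to the gradients at $\bar z$ of all general constraints. Then $\dim E\ge|J|-q$, and $E\subseteq T_S(\bar z)$ by (CQ). Applying Lemma 3.1 to $d$ and $-d$ for $d\in E$ gives $E\subseteq T_{S^*}(\bar z)$. Hence $|J|-q\le\dim S^*$.

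Now let $q=0$. Then $S^*$ has full dimension in the coordinates $J$. Since $f$ is constant on $S^*$, its partial derivatives in those coordinates vanish on $S^*$. Let $x\in S$ agree with $\bar z$ outside $J$, and let $p=P(x|S^*)$. By Lemma 3.1,
$$\alpha\|x-p\|\le\langle\nabla f(p),x-p\rangle=0.$$
So $S^*$ consists of all such points $x$. ∎

The next proof splits a direction into sparse directions of the linearized feasible set, as in Rockafellar's theory of elementary vectors [12].

**Theorem 3.2.** Suppose (CQ) holds. Let $\kappa=1$ if $q=0$, and $\kappa=(2q+\dim S^*+1)^{1/2}$ otherwise. Then
$$\alpha\operatorname{dist}_1(x,S^*)\le\kappa\,(f(x)-f^*),\qquad x\in S.\tag{3.1}$$
In particular, $\alpha\operatorname{dist}_1(x,S^*)\le2\kappa\,\phi(x,B(x))$ whenever $x\in S$ and $\phi(x,B(x))<\alpha^2/(2\lambda_{\max})$.

*Proof.* Let $z$ be an $\ell_1$-nearest point of $S^*$ to $x$. Put $d=x-z$ and $T=T_{S^*}(z)$. Let $C$ be the set of vectors $w$ such that

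- each $w_j$ is zero or has the same sign as $d_j$, with $w_j=0$ if $d_j=0$;
- $\langle\nabla c_i(z),w\rangle\le0$ for each general constraint active at $z$.

This is a pointed polyhedral cone containing $d$, and $C\subseteq T_S(z)$ by (CQ).

Suppose $w\in C$ has at least $q+2$ nonzero entries. The vectors supported on these entries and orthogonal to the $q$ general gradients form a space of dimension at least two. Choose $w'$ in it, not parallel to $w$. Then $w\pm tw'\in C$ for small $t$, so $w$ is not on an extreme ray. Consequently $d$ is a finite sum of vectors $d^k\in C$, each with at most $q+1$ nonzero entries.

All vectors of $T$ are supported in $J$. By Lemma 3.2, $d^k-P(d^k|T)$ therefore has at most $2q+\dim S^*+1$ nonzero entries. If $q=0$ it has at most one, because $T$ is then a product of intervals. In both cases $\operatorname{dist}_1(d^k,T)\le\kappa\operatorname{dist}(d^k,T)$.

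The distance to a convex cone is subadditive. By Lemma 3.1 and convexity,
$$\operatorname{dist}_1(x,S^*)=\operatorname{dist}_1(d,T)\le\kappa\sum_k\operatorname{dist}(d^k,T)\le\frac\kappa\alpha\langle\nabla f(z),d\rangle\le\frac\kappa\alpha(f(x)-f^*).$$
The last assertion follows from Theorem 3.1. ∎

## 4 Convergence

We use two classical inequalities.

- *Grünbaum's inequality* [13]. For a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.
- *Šidák's inequality* [14]. If $(X_1,\dots,X_M)$ is a centered Gaussian vector and $D>0$, then $\Pr(\max_t|X_t|\le D)\ge\prod_t\Pr(|X_t|\le D)$.

Fix $a\in\mathbb R^n$ and a margin $D>0$. A *strategy* proposes points $w_1,w_2,\dots$ and receives a unit vector $u_t$ after proposing $w_t$. A point $x^*$ *survives $M$ rounds* if
$$\langle u_t,x^*-w_t\rangle\ge D,\qquad t=1,\dots,M.$$

**Lemma 4.1.** For each of the following inequalities there is a strategy under which it holds whenever $x^*$ survives $M$ rounds.

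1) $M\le\|x^*-a\|^2/D^2$.

2) $M\le20\|x^*-a\|_1/D$.

*Proof.* For 1), use the perceptron rule $w_1=a$, $w_{t+1}=w_t+Du_t$. Each round lowers $\|x^*-w_t\|^2$ by at least $D^2$.

For 2), assume $a=0$. Let $\mu$ be the probability measure with density proportional to $\exp(-4\|x\|_1/D)$. Put $Q_0=\mathbb R^n$, let $w_t$ be the centroid of $\mu$ restricted to $Q_{t-1}$, and put
$$Q_t=\{x\in Q_{t-1}\mid\langle u_t,x-w_t\rangle\ge0\}.$$
Grünbaum's inequality gives $0<\mu(Q_M)\le(1-1/e)^M\le e^{-0.45M}$.

Let $W=\{x\mid|\langle u_t,x\rangle|\le D,\ t\le M\}$. Since $x^*$ survives, $x^*+W\subseteq Q_M$. Hence
$$\mu(Q_M)\ge e^{-4\|x^*\|_1/D}\mu(W).$$
It remains to prove $\mu(W)\ge e^{-M/4}$.

For a standard normal variable $Z$ and $\sigma>0$,
$$\Pr(|Z|\le1/\sigma)\ge e^{-2\sigma^2}.\tag{4.1}$$
Indeed, for $\sigma^2\le1/2$ Chebyshev's inequality gives the lower bound $1-\sigma^2\ge e^{-2\sigma^2}$. For larger $\sigma$, concavity of $u\mapsto\Pr(|Z|\le u)$ gives the lower bound $e^{-1}/(\sqrt2\sigma)\ge e^{-2\sigma^2}$.

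Comparison of characteristic functions shows that $\mu$ is the law of $X=(D\sqrt{\zeta_i/8}\,Z_i)_{i\le n}$. Here the $\zeta_i$ are exponential with mean one, the $Z_i$ are standard normal, and all are independent. Given $\zeta$, the variables $\langle u_t,X\rangle$ are jointly centered Gaussian, with variances $D^2\sigma_t^2$ satisfying $\mathbb E\sigma_t^2=1/8$. By Šidák's inequality, (4.1) and Jensen's inequality,
$$\mu(W)\ge\mathbb E\exp\Big(-2\sum_t\sigma_t^2\Big)\ge e^{-M/4}.\qquad∎$$

**Lemma 4.2.** Let $x\in S$ and $f(x)-f^*\le\varepsilon$, where $\varepsilon>0$. Suppose a strategy with margin $D$ and a number $M$ are given such that some $x^*\in S^*$ cannot survive more than $M$ rounds. Then at most $M+8LD^2/\varepsilon+5$ evaluations at feasible points yield a feasible point of value at most $f^*+3\varepsilon/4$.

*Proof.* Put $\eta=f(x)-\varepsilon/2$, $\tau=\min\{1,\varepsilon/(4LD^2)\}$ and $x'=x$. Repeat the following step, in which $w$ is the current proposal of the strategy. Evaluate $f$ at
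$$y=(1-\tau)x'+\tau P(w|S),$$
and form
$$H=\{z\in S\mid f(y)+\langle\nabla f(y),z-y\rangle\le\eta\}.$$
If $H$ is empty, return $x$. Otherwise let $z=P(w|H)$.

- If $\|z-w\|\ge D$, give $u=(z-w)/\|z-w\|$ to the strategy. Return $x$ once this has happened more than $M$ times.
- If $\|z-w\|<D$, keep $w$ and replace $x'$ by $x''=(1-\tau)x'+\tau z$. Return the new point once this has happened $\lceil2/\tau\rceil$ times.

The number of evaluations is at most $M+2/\tau+3$, which is within the stated bound.

If $f^*\le\eta$, then $x^*\in H$ at every step. Each step of the first kind then gives $\langle u,x^*-w\rangle\ge\|z-w\|\ge D$. So the two rules that return $x$ can apply only if $f^*>\eta$, in which case $f(x)-f^*<\varepsilon/2$.

In a step of the second kind, $\|x''-y\|=\tau\|z-P(w|S)\|\le\tau D$. By (A3),
$$f(x'')\le f(y)+\langle\nabla f(y),x''-y\rangle+\tfrac12L\tau^2D^2\le(1-\tau)f(x')+\tau(\eta+\varepsilon/8).$$
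After $\lceil2/\tau\rceil$ such steps the value is at most
$$\eta+\frac\varepsilon8+e^{-2}\frac{3\varepsilon}8\le f(x)-\frac\varepsilon4.\qquad∎$$

**Theorem 4.1.** Let $K\ge1$. In each case below, a deterministic method generates a feasible sequence with $x_k\in S^*$, and hence $\phi(x_k,B(x_k))=0$.

1) Without further assumptions, $k=O(K^{1/2})$.

2) If $q=0$, then $k=O(K^{2/5})$.

3) If (CQ) holds and $q+\dim S^*\le s$, then $k=O(\Gamma(K,s))$.

*Proof.* Write $x^+=P(x-\nabla f(x)/L\,|\,S)$. By (A3),
$$f(x_0^+)\le\min_{y\in S}\{f(y)+\tfrac L2\|y-x_0\|^2\}\le f^*+\tfrac12LR^2.$$
Start from $x_0^+$ with $\varepsilon=LR^2/2$. Apply Lemma 4.2 and replace $\varepsilon$ by $3\varepsilon/4$, until $\varepsilon<\alpha^2/(8L)$.

For the resulting point $x$ we have $x^+\in S^*$. To see this, note that $\frac L2\|x-x^+\|^2\le f(x)-f(x^+)\le\varepsilon$. With $p=P(x^+|S^*)$, the projection inequality gives
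$$\begin{aligned}\alpha\|x^+-p\|&\le\langle\nabla f(x^+),x^+-p\rangle\\&\le\langle\nabla f(x^+)-\nabla f(x)-L(x^+-x),x^+-p\rangle\le\sqrt{8L\varepsilon}\,\|x^+-p\|.\end{aligned}$$
Thus $x^+=p$. By (A1) this is a Kuhn–Tucker point, so $\phi$ vanishes there [1, Theorem 3.3].

We now count evaluations. If $\operatorname{dist}(a,S^*)\le\rho$, use Lemma 4.1 1) with $D^2=\rho\sqrt{\varepsilon/L}$. One application of Lemma 4.2 then costs at most
$$5+9\rho\sqrt{L/\varepsilon}.\tag{4.2}$$
If $\operatorname{dist}_1(a,S^*)\le r$, use Lemma 4.1 2) with $D^3=r\varepsilon/L$. The cost is at most
$$5+28(Lr^2/\varepsilon)^{1/3}.\tag{4.3}$$

In (4.2) we may take $(a,\rho)=(x_0,R)$ or $(x,\varepsilon/\alpha)$, where $x$ is the current point. If (3.1) holds with a known $\kappa\ge1$, we may take $(a,r)=(x,\kappa\varepsilon/\alpha)$ in (4.3).

Put $\chi=L\varepsilon/\alpha^2$. This quantity decreases geometrically within $[1/8,K^2/2]$, and the three choices cost
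$$O(K\chi^{-1/2}),\qquad O(\chi^{1/2}),\qquad O((\kappa^2\chi)^{1/3}).$$
Use the first choice while $\chi\ge K$ and the second afterwards. The two geometric sums total $O(K^{1/2})$, which proves 1).

Alternatively, use the first choice while $\chi\ge K^{6/5}\kappa^{-4/5}$ and the third afterwards. The total is $O((\kappa K)^{2/5})$. Theorem 3.2 allows $\kappa=1$ in case 2) and $\kappa=\sqrt{2s+1}$ in case 3). Taking the cheaper schedule completes the proof. ∎

## 5 Lower Bound

Fix $L,R,\alpha$. Consider a family of problems with common constraints and a common $x_0$, all satisfying (A1), (A3), (WS) and $\operatorname{dist}(x_0,S^*)\le R$. We say that it *resists $k$ steps* if, for every method, some member satisfies with probability at least $1/2$
$$\operatorname{dist}(x_t,S^*)\ge R/8\quad\text{for all }t\le k.$$
By Theorem 3.1, every feasible point among these then has
$$\phi(x_t,B(x_t))\ge\tfrac12\min\{\alpha R/8,\ \alpha^2/\lambda_{\max}\},\tag{5.1}$$
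for every choice of matrices satisfying (A2).

Let $N\ge36$ be an integer and $\nu=8N$. We fix a set $V\subseteq\{\pm1\}^\nu$ with two properties:

- distinct elements differ in at least $N$ coordinates;
- restriction to the first $N$ coordinates is a bijection from $V$ onto $\{\pm1\}^N$.

The Gilbert–Varshamov argument gives such a set. Choose $N$ vectors of $\mathbb F_2^\nu$ in turn, each at Hamming distance at least $N$ from the span of the previous ones. This is possible because $2^N(8e)^N<2^\nu$. Take their span, permute the coordinates suitably, and replace bits by signs.

For $x\in\mathbb R^n$ with $n\ge\nu$, let $y=y(x)$ denote its first $\nu$ coordinates.

**Lemma 5.1.** Suppose the set $S$ and affine functions $\ell_v$, $v\in V$, satisfy:

1) $\|\nabla\ell_v\|\le1/2$, and $0\le\ell_v\le1/20$ on $S$;

2) $Z_v=\{x\in S\mid\ell_v(x)=0\}$ is nonempty, and $\|y(x)-v\|\le1/4$ on $Z_v$.

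Then for every method there are $v\in V$ and a convex $f$ with $10N$-Lipschitz gradient such that $S^*=Z_v$ and $f-f^*\ge\ell_v$, with equality in a neighborhood of $S^*$. Moreover, with probability at least $1/2$, the first $\lfloor N/36\rfloor$ points of the method all have distance at least $\sqrt N/2$ from $S^*$.

*Proof.* **The objective.** For $j\le N$, $\sigma=\pm1$ and $\theta\in\{1,\dots,N\}$, define the *piece*
$$p_{j,\sigma,\theta}(x)=\frac12-\sigma y_j-\frac{\theta}{4N}.$$
Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm1\}\times\{1,\dots,2N\}$. Call the piece $p_{j,\sigma,\theta}$ *present* if $\xi_j=(\sigma,\theta)$. Let $v\in V$ be the element whose first $N$ coordinates are the signs in $\xi$. Put
$$\psi=2\max_{v'\in V}\ell_{v'}-\frac3{20},\qquad h=\max\{\psi,\ \ell_v,\ \text{the present pieces}\},$$
$$f(x)=\min_u\{h(u)+5N\|u-x\|^2\}.$$
As a Moreau envelope, $f$ is convex with $10N$-Lipschitz gradient.

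Every term of $h$ is convex and $1$-Lipschitz, so the minimizing $u$ lies within $1/(10N)$ of $x$. Deleting terms whose value at $x$ is at most $h(x)-1/(4N)$ does not change $h$ within distance $1/(8N)$ of $x$. Therefore:

(∗) *Deleting such terms does not change $f$ in a neighborhood of $x$.*

On $Z_v$ we have $\ell_v=0$ and $\psi\le-1/20$, and all present pieces are at most $-1/4$. By (∗), $f=\ell_v-\|\nabla\ell_v\|^2/(20N)$ near $Z_v$. Since $h\ge\ell_v$, the right side is a lower bound for $f$ everywhere. This proves the assertions on $S^*$ and $f-f^*$, for every $\xi$.

**Simulating an evaluation.** Consider first a deterministic method. A *probe* asks whether one specified piece is present, and is a *hit* if the answer is yes.

To answer an evaluation at $x$, scan all pieces in nonincreasing order of their values at $x$, breaking ties by a fixed rule. Probe each piece, unless it was probed before or its index $j$ has already had a hit. In those two cases its status is known.

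If no piece of value at least $1/4$ is present, the simulation *fails* and stops. Otherwise let $\pi\ge1/4$ be the value of the first present piece. Continue the scan through the pieces of value greater than $\pi-1/(4N)$, and then end it. This continuation meets at most one piece for each pair $(j,\sigma)$, so it uses at most $2N$ probes.

If the simulation does not fail, then $h(x)\ge\ell_v(x)+1/20$. When $\ell_v(x)\le1/5$ this follows from $\pi\ge1/4$, and otherwise from $\psi(x)\ge2\ell_v(x)-3/20$. By (∗), we may delete $\ell_v$ and all pieces not reached by the scan. Since $\psi$ does not depend on $\xi$, the probes determine $f$ near $x$. They therefore determine the next point of the method.

**The probability of failure.** Suppose a piece with index $j$ is about to be probed. Given all earlier probes, $\xi_j$ is uniform on the values not yet excluded, and there are between $2N$ and $4N$ of these. The conditional probability of a hit thus lies in $[1/(4N),1/(2N)]$.

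It follows that one scan uses at most $4N+2N$ probes in expectation. If $X$ is the number of probes and $Y$ the number of hits during $k$ evaluations, then
$$\mathbb EX\le6Nk,\qquad\mathbb EY\le\mathbb EX/(2N)\le3k.$$

Suppose the simulation fails at $x$. For each $j\le N$ choose $\sigma$ with $\sigma y_j\le0$. All $N$ pieces $p_{j,\sigma,\theta}$ have value at least $1/4$ at $x$. So either $j$ has had a hit or all of them have been probed. Hence failure implies $Y+X/N\ge N$. By Markov's inequality, its probability is at most $9k/N$.

**The distance to $S^*$.** After each of the first $\lfloor N/36\rfloor$ points $x_t$, insert an extra evaluation at a point whose $y$-part is a nearest element of $V$ to $y(x_t)$. The enlarged run fails with probability at most $1/2$.

Distinct elements of $V$ are at distance at least $2\sqrt N$. If $\|y(x_t)-v\|<\sqrt N$, the extra point therefore has $y=v$. All present pieces are negative there, and the simulation fails. So with probability at least $1/2$, each of these points satisfies
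$$\operatorname{dist}(x_t,Z_v)\ge\sqrt N-\tfrac14\ge\tfrac12\sqrt N.$$

For a randomized method, apply this to each outcome of its random choices and average. Some fixed $\xi$ then has the required property. ∎

**Lemma 5.2.** In Lemma 5.1, suppose also that (A1) holds, that $0\in S$, and that for every $v\in V$,
$$\operatorname{dist}(0,Z_v)\le4\sqrt N,\qquad \ell_v\ge\alpha_0\operatorname{dist}(\cdot,Z_v)\ \text{ on }S,$$
where $\alpha_0>0$. If
$$40N^{3/2}/\alpha_0\le K,\tag{5.2}$$
then a rescaled family, with $x_0=0$, resists $\lfloor N/36\rfloor-1$ steps.

*Proof.* Put $t=R/(4\sqrt N)$. Use the constraints $t\,c_i(x/t)\le0$ and the objectives $Lt^2f(x/t)/(10N)$. Their gradients are $L$-Lipschitz, and the initial distance is at most $R$. Condition (WS) holds with modulus $Lt\alpha_0/(10N)$, which is at least $\alpha$ by (5.2). The distance $\sqrt N/2$ becomes $R/8$. ∎

In the constructions below we write
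$$\gamma=\frac1{80\nu},\qquad\Delta_v(y)=\sum_{i=1}^\nu(1-v_iy_i).$$
On the cube $[-1,1]^\nu$ we have $\Delta_v(y)=\|y-v\|_1$.

**Theorem 5.1.** There are absolute constants $a_0>0$ and $K_0$ with the following property. For every $K\ge K_0$ and every integer $s\ge0$, some family resists $a_0\Gamma(K,s)$ steps. Its problems have $O(\Gamma(K,s))$ variables, at most $s$ general constraints, a strictly feasible point and a unique solution.

*Proof.* Let $N=\lfloor a_1\Gamma(K,s)\rfloor$, where $a_1>0$ is a small absolute constant. Take $n=\nu$, $q=\min\{s,\nu\}$, the bounds $|y_i|\le1$, and $\ell_v=\gamma\Delta_v$.

If $q=0$, then $\ell_v(y)\ge\gamma\|y-v\|$ on $S$.

If $q\ge1$, divide the coordinates into $q$ blocks of size at most $2\nu/q$. Let $\Delta_{v,j}$ be the part of the sum $\Delta_v$ belonging to block $j$. Define
$$g_{v,j}=q\Delta_{v,j}-17\Delta_v,\qquad c_j=\sum_{v\in V}(1+g_{v,j})_+^2-1,\qquad j=1,\dots,q.$$
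These $c_j$ are convex and continuously differentiable, and we take them as the general constraints. We have
$$g_{v,j}(v)=0,\qquad g_{v,j}(0)\le-15\nu,\qquad g_{v,j}(v')\le4\nu-34N=-2N\quad(v'\in V,\ v'\ne v).$$
Therefore $c_j(0)=-1$ and $c_j=0$ on $V$. So $V\subseteq S$ and the origin is strictly feasible.

Every $y\in S$ satisfies $g_{v,j}(y)\le0$ for all $v$ and $j$. Consequently
$$\|y-v\|^2\le\sum_j\Delta_{v,j}(y)^2\le\frac{17}q\Delta_v(y)^2.$$

In both cases $Z_v=\{v\}$, and Lemmas 5.1 and 5.2 apply with
$$\alpha_0=\gamma\sqrt{(q+1)/34},$$
provided (5.2) holds. The left side of (5.2) is
$$O\big(N^{5/2}/\sqrt{q+1}\big)=O\big(\max\{N^{5/2}/\sqrt{s+1},\ N^2\}\big).$$
This is at most $K$ if $a_1$ is small enough. Finally, $\Gamma(K,s)\ge K^{2/5}$. So for large $K_0$ and small $a_0$ we have $N\ge36$ and $\lfloor N/36\rfloor-1\ge a_0\Gamma(K,s)$. ∎

Before rescaling, these problems satisfy $f(y)-f^*=\gamma\|y-v\|_1$ at feasible points near $v$. Hence the order $\sqrt q$ of the constant in Theorem 3.2 cannot be reduced either.

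Theorems 4.1 and 5.1 give our main conclusion.

**Corollary 5.1.** Let $K\ge K_0$. Over all $n$ and all problems with (CQ) and $q+\dim S^*\le s$, the worst-case number of evaluations needed to find a feasible point with $\phi=0$ is of order $\Gamma(K,s)$. The same order is needed to bring $\phi$ below the right side of (5.1) with probability greater than $1/2$. For problems with bounds only and arbitrary solution sets, the order is $K^{2/5}$.

The last theorem shows that neither hypothesis of Theorem 4.1 3) can be removed, and that affine constraints are nearly as hard as curved ones.

**Theorem 5.2.** After adjusting the absolute constants $a_0$ and $K_0$, the following hold for $K\ge K_0$.

1) Some family with one general constraint and unique solutions resists $a_0K^{1/2}$ steps. It satisfies (A1), but (CQ) is not required.

2) Some family with one general constraint and a strictly feasible point resists $a_0K^{1/2}$ steps. Its solution sets have dimension $O(K^{1/2})$.

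3) For every $s$, some family with at most $s$ general constraints, all affine, and with unique solutions resists $a_0\Gamma(K,s)/(\ln K)^{1/5}$ steps. The number of variables may be exponential in $\Gamma(K,s)$.

*Proof.* 1) Take the construction of Theorem 5.1 with $N=\lfloor a_1K^{1/2}\rfloor$ and $q=\nu$. Replace its general constraints by the single constraint $\sum_j(c_j)_+^2\le0$. The set $S$ is unchanged. Since $\nabla f(v)=-\gamma v$, the multipliers of the bounds alone make $v$ a Kuhn–Tucker point.

2) Let $x=(y,z)\in\mathbb R^\nu\times\mathbb R^\nu$, with bounds $|z_i|\le\nu^{-1/2}$. Put
$$t_v=\sqrt\nu-\langle v,z\rangle,\qquad b_v=\sqrt{1+48\|y-v\|^2}-80t_v,\qquad\ell_v=\gamma\sqrt\nu\,t_v.$$
Within the bounds, $t_v=\|z-v/\sqrt\nu\|_1$. The general constraint is
$$\sum_{v\in V}(b_v)_+^2-4\le0.$$
It is convex and continuously differentiable. All $b_v$ are negative at the origin, which is therefore strictly feasible.

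Suppose $z=v/\sqrt\nu$ and $\|y-v\|\le1/4$. Then $b_v\le2$. For $v'\ne v$ we have $t_{v'}\ge\sqrt\nu/4$, so
$$b_{v'}\le1+7(2\sqrt\nu+\tfrac14)-20\sqrt\nu<0.$$
Such points are feasible. Conversely, $b_v\le2$ throughout $S$. Hence
$$Z_v=\{(y,z)\mid\|y-v\|\le\tfrac14,\ z=v/\sqrt\nu\}.$$

By convexity, $\sqrt{1+48r^2}\ge2+6(r-1/4)$. Together with $b_v\le2$, this gives on $S$
$$\operatorname{dist}(x,Z_v)\le(\|y-v\|-\tfrac14)_++t_v\le15t_v.$$
Also $\|\nabla\ell_v\|=1/80$, and $0\le\ell_v\le1/40$ on $S$. So the two lemmas apply with $\alpha_0=\gamma\sqrt\nu/15$. The left side of (5.2) is $O(N^2)$, and we take $N=\lfloor a_1K^{1/2}\rfloor$ with $a_1$ small.

3) For $s\le2$, use Theorem 5.1 with bounds only. For $s\ge3$, let
$$N=\lfloor a_1\Gamma(K,s)/(\ln K)^{1/5}\rfloor,\qquad r=\min\{\lfloor(s-1)/2\rfloor,\nu\}.$$
By the theorem of Kashin, Garnaev and Gluskin [15], there is an $r\times\nu$ matrix $A$ such that
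$$\omega\|d\|\le\|d\|_1\ \text{ whenever }Ad=0,\qquad\omega=a_2\sqrt{r/\ln(e\nu/r)}.$$
Here $a_2\in(0,1]$ is absolute, so $\omega\le\sqrt\nu$.

Let $x=(y,z)\in\mathbb R^\nu\times\mathbb R^V$ and $Gz=\nu^{-1/2}\sum_{u\in V}z_uu$. Impose the bounds $|y_i|\le1$ and $z\ge0$, and the constraints
$$\sum_uz_u\le\sqrt\nu,\qquad A(y-Gz)=0.$$
These amount to $2r+1\le s$ affine inequalities, and the origin is feasible. Put
$$t_v=\sqrt\nu-z_v,\qquad\ell_v=\gamma(\Delta_v(y)+\sqrt\nu\,t_v).$$
Then $\|\nabla\ell_v\|=\gamma\sqrt{2\nu}$, and $0\le\ell_v\le3/80$ on $S$. Moreover $Z_v=\{(v,z^v)\}$, where $z^v$ has the single nonzero entry $\sqrt\nu$ at $v$. This point has norm $4\sqrt N$.

On $S$ we have $\|z-z^v\|_1\le2t_v$. Hence $\|Gz-v\|\le2t_v$ and $\|Gz-v\|_1\le2\sqrt\nu\,t_v$. Therefore
$$\operatorname{dist}(x,Z_v)\le\|y-Gz\|+4t_v\le\frac{\Delta_v(y)+2\sqrt\nu\,t_v}\omega+4t_v\le\frac{6\,\ell_v(x)}{\gamma\omega}.$$

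Take $\alpha_0=\gamma\omega/6$. If $r=\nu$, the left side of (5.2) is $O(N^2)$. Otherwise $r\ge(s+1)/5$, and $e\nu\le K$ for large $K$, so it is $O\big(N^{5/2}\sqrt{\ln K/(s+1)}\big)$. In both cases it is at most $K$ for small $a_1$, and Lemma 5.2 applies. ∎

Two questions about affine general constraints remain open here. We do not know whether the logarithm in 3) is necessary, or whether the term $\dim S^*$ in Theorem 4.1 3) can be omitted for such constraints.
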